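# Policy Evaluation with Ties in Relational MDPs: A Computability Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy for a relational Markov decision process usually proposes several ground actions in a state, so its value depends on how ties are broken. We ask when the worst-case loss of such a policy, over instances of all sizes, can be computed to any given accuracy. The setting is that of first order decision diagrams: discounted reward, quantifier-free dynamics, and existential rewards and policy rules. For instance classes defined by finitely many excluded topological minors we give a complete answer. With pessimistic ties the loss is always computable. With uniformly random ties it is computable exactly when some excluded graph has maximum degree at most three. With optimistic ties it is computable exactly when some excluded graph is both planar and of maximum degree at most three. The main positive result is that every instance excluding a fixed minor contains a sub-instance, of computably bounded size, in which a given policy with random ties has nearly the same value. The matching negative result uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture.

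## 1 Introduction

Relational Markov Decision Processes (RMDPs) describe infinitely many planning instances at once. Symbolic value iteration approximates the optimal value function uniformly over all of them (Boutilier et al., 2001; Kersting et al., 2004; Wang et al., 2008). Good policies are often much simpler than value functions, and this has motivated methods that work with policies directly (Fern et al., 2006). To give a guarantee for all instances, such a method needs to determine how good a given policy is on all of them.

Wang and Khardon (2007) identified an obstacle. A rule such as $Clear(x)\to MoveToTable(x)$ does not say which block to move, so a relational policy need not have a value at all. They noted that implementations typically choose at random, and they left the issue unresolved. Their algorithm avoids it by mixing improvement into evaluation, and it stops only when the value function has converged. They also asked whether one could stop earlier by examining the policy.

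This paper determines when policies with ties can be evaluated. Ties may be broken in the worst way, uniformly at random, or in the best way. In each case the *loss* of a policy is the supremum, over a class of instances, of the optimal value minus the policy's value. The *graph* of an instance joins objects that occur together in a fact. Suppose that this graph may not contain a subdivision of any member of a finite set $\mathcal F$. Call a graph *subcubic* if its degrees are at most three. Theorem 3 gives the following classification.

| Ties | The loss is computable to any accuracy |
|---|---|
| pessimistic | for every $\mathcal F$ |
| uniformly random | iff $\mathcal F$ contains a subcubic graph |
| optimistic | iff $\mathcal F$ contains a planar subcubic graph |

The middle row is the main contribution. Theorem 1 shows that on planar instances, and on any class excluding a fixed minor, the values of large instances are approximately reproduced by sub-instances of computably bounded size. No bound on degrees is needed. Finitely many instances therefore certify a policy for all sizes, which gives an approximate stopping test that examines only the policy. Theorem 2 shows that no such test exists on unrestricted instances. There, evaluating a given policy is uncomputable, although constructing a near-optimal one is not.

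Hescott and Khardon (2014) classified the complexity of reasoning with decision diagrams when the number of objects is bounded in advance. Without such a bound, comparing the numbers of answers to two queries is undecidable (Ioannidis & Ramakrishnan, 1995; Chen, 2026). Chen's theorem gives another route to uncomputability on unrestricted instances. For subcubic instances we use the theorem of Bowen et al. (2024a; 2024b).

The closest positive results come from property testing. Minor-free graphs of bounded degree can be cut into small pieces without much change in their neighborhood statistics (Benjamini et al., 2008). With unbounded degrees, Czumaj and Sohler (2019) and Esperet and Norin (2022) showed how to find forbidden subgraphs by sampling neighbors. We borrow from the latter the reduction to bounded treedepth. Our problem requires more, because a policy samples from definable sets of tuples, however rare, and the resulting probabilities must be preserved. Lemma 4 provides this step.

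Sections 2 and 3 give the background and definitions. Section 4 develops and analyzes the evaluation procedure for random ties. Section 5 proves the lower bounds and completes the classification, and Section 6 lists open questions.

## 2 Relational MDPs and Their Policies

We use the model underlying first order decision diagrams (FODDs), written in logical notation.

A *state* is a finite nonempty structure over a finite vocabulary of predicates and constants. A *substate* is its restriction to a nonempty set of objects that includes the constants. A *domain* has finitely many action schemas $A(\vec y)$, each with finitely many deterministic alternatives, and satisfies the following conditions.

* The truth value of an atom $p(\vec x)$ after an alternative is given by a quantifier-free formula in $\vec x,\vec y$.
* The probability of an alternative is a rational number determined by quantifier-free tests on $\vec y$.
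* The reward is specified by finitely many existential sentences, each with a nonnegative rational value. $R(s)$ is the largest value of a sentence true in $s$, or 0 if there is none.
* The discount factor $\gamma\in(0,1)$ is rational.

Every ground action is available in every state, and actions do not create or destroy objects. We write $V^*$ for the optimal value and $V^*_h$ for the optimal value when only the rewards at times $0,\dots,h$ count. Symbolic value iteration computes a description of $V^*_h$ of the same form as the reward (Wang et al., 2008).

A *policy* $\pi$ is a finite list of *tiers*. A tier assigns an existential formula $\psi_A(\vec y)$ to each schema, and *proposes* $A(\vec b)$ when $\psi_A(\vec b)$ holds. One formula of the last tier is `true`. The tied actions $\pi(s)$ are those proposed by the first tier that proposes anything. Decision lists have this form. So do the FODD policies of Wang and Khardon, with one tier for each leaf value.

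Let $V^\pi_{\rm rand}$ be the value of choosing uniformly from $\pi(s)$ at every step. Let $V^\pi_{\rm pess}$ and $V^\pi_{\rm opt}$ be the least and greatest values obtainable by always choosing from $\pi(s)$. An additional subscript $h$ denotes the version with horizon $h$. For all these values, and for $V^*$, truncation causes an error of at most $\gamma^{h+1}R_{\max}/(1-\gamma)$ in every state.

For a set $\mathcal S$ of states and $\tau\in\{{\rm pess},{\rm rand},{\rm opt}\}$, define

$$\mathrm{Loss}_\tau(\pi,\mathcal S)=\sup_{s\in\mathcal S}\,[V^*(s)-V^\pi_\tau(s)],$$

with value 0 if $\mathcal S$ is empty. Only the initial state must lie in $\mathcal S$. We say that $\mathrm{Loss}_\tau$ is *computable on* $\mathcal S$ if an algorithm, given a domain, a policy and a rational $\epsilon>0$, approximates it within $\epsilon$. All values at a single state can be computed exactly by solving a finite MDP.

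## 3 Instance Graphs and Sampling Programs

The *graph of a state* has the objects as vertices. Two distinct objects are adjacent if they occur together in a true atom. A graph has *treedepth* at most $d$ if its vertices can be arranged in a rooted forest, with at most $d$ vertices on each branch, so that every edge joins a vertex to one of its ancestors.

Call a graph class *effectively fragile* if from a rational $\delta>0$ one can compute $d$ with the following property. For every graph in the class and all nonnegative vertex weights, some vertex set with at most a $\delta$ fraction of the weight can be deleted to leave treedepth at most $d$.

**Fact 1** *For every fixed graph $H$, the graphs with no $H$ minor are effectively fragile.*

This combines two known results. For each $a\ge2$, the vertices of such a graph can be split into $a$ parts so that deleting any one part leaves treewidth at most $c_Ha$ (DeVos et al., 2004; the linear bound is due to Demaine et al., 2005). Graphs of treewidth at most $t$ have the required property with $d$ an explicit function of $t$ and $\delta$ (Dvořák & Sereni, 2020, Theorem 28).

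It is convenient to view the execution of a policy as an experiment on the initial state. A *sampling program* is a finite decision tree with three kinds of nodes.

* A *leaf* has a rational payoff.
* A *coin* selects a child with fixed rational probabilities.
* A *draw* has first order formulas $\psi_j(\vec x,\vec y_j)$ for $j=1,\dots,J$, where $\vec x$ lists the variables bound so far. When $\vec x=\vec a$, its *options* are the pairs $(j,\vec b)$ satisfying $\psi_j(\vec a,\vec b)$. It picks an option uniformly, binds $\vec y_j$ to $\vec b$, and moves to child $j$. If there is no option it moves to a special child.

A draw with one formula and no new variables is simply a test. A *run* is a path to a leaf together with the options picked. We use the same letter for a program $f$ and for its expected payoff $f(s)$. A program is *existential* if all its formulas are.

**Lemma 1** *One can construct existential programs for $V^*_h$, for $V^\pi_{{\rm rand},h}$, and for any rational polynomial in finitely many such functions.*

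*Proof:* The value $V^*_h$ is determined by finitely many existential tests.

After a fixed sequence of schemas and alternatives, each atom of the current state is equivalent to a quantifier-free formula about the initial state and the earlier action arguments. Substituting these formulas keeps existential formulas existential. To simulate a step of $\pi$, the program tests the reward sentences, tries the tiers in order with one draw each, tests the conditions that fix the outcome probabilities, and uses a coin to select the alternative. Each leaf pays the accumulated discounted reward.

For sums and products, run two programs one after the other with separate variables, and add or multiply their independent payoffs. ∎

## 4 Policy Evaluation with Random Ties

Sampling a few objects uniformly does not preserve values. For example, one city in a million may hold almost all packages, and a policy may choose a random city at one step and a random package at the next. We proceed in three stages: reduce the treedepth, reduce the number of distinct parts, and optimize the multiplicities of those parts. In Lemmas 2–6 all payoffs lie in $[0,1]$.

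### 4.1 Deleting Objects

**Lemma 2** *Given an existential program $f$, one can compute $k\ge1$ with the following property. Every state $s$ has nonnegative object weights $\mu$, of total at most $k$, such that $|f(s-D)-f(s)|\le\mu(D)$ for every substate $s-D$.*

*Proof:* For each option of each draw in $s$, fix witnesses for the existential quantifiers. A run *touches* the objects it binds and the witnesses of the options it picks. The number of touched objects is at most some $k$ computable from $f$. Let $\mu(o)$ be the probability that $o$ is touched.

For fixed earlier choices, passing to a substate can only remove options. Hence a run in $s$ that does not touch $D$ is also a run in $s-D$, with at least the same probability. Such runs have total probability at least $1-\mu(D)$ in $s$. The two distributions on runs are therefore within total variation distance $\mu(D)$. ∎

### 4.2 States as Trees

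A state of treedepth at most $d\ge1$ can be encoded by a tree of depth at most $d$ over a finite label set. Take a forest as in the definition and add a root at depth 0, labeled with the true nullary atoms. The objects in any other true atom lie on one branch. Record that atom in the label of its deepest object, naming the arguments by their depths. Labels also record which objects are named by constants.

The atoms of the state are first order definable from the labels and the parent relation, and so is the property of being a valid encoding. Thus a program on states of treedepth at most $d$ translates into a program on trees that pays 0 on invalid encodings. The translated program need not be existential.

Fix such a program $f$. Let $g\ge1$ bound the number of draws on a path. Let $q\ge1$ bound, for every formula in a draw, the sum of $|\vec x|$, $|\vec y_j|$ and the quantifier rank.

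Define *colors* bottom up. The color of a node consists of its depth, its label, and the number of its children of each color, truncated at $q$. There are finitely many colors. The *span* of a tuple consists of the root, the entries of the tuple, and their ancestors. Its *shape* is the isomorphism type of the colored span with the entries marked. The next lemma is the usual back-and-forth argument.

**Lemma 3** *Tuples of length $n\le q$ with the same shape, possibly in different trees, satisfy the same formulas of quantifier rank at most $q-n$.*

*Proof:* The shape determines the atomic formulas. It remains to show that when $n<q$, any node added to one tuple can be matched in the other tree. This is clear for a node in the span. Otherwise, the path to the new node leaves the span at some $v$ through a child $c$. Let $u\le n$ be the number of children of $v$ in the span with the color of $c$. Then $v$ has at least $u+1$ children of this color. Since $u+1\le q$, so does its counterpart. Choose an unused one and descend along matching colors. ∎

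Consequently, the shape of $(\vec a,\vec b)$ determines whether $(j,\vec b)$ is an option, and the shape of $\vec a$ determines whether there are any options.

### 4.3 Reducing the Number of Distinct Subtrees

**Lemma 4** *Given $f$, $d$ and $\epsilon>0$, one can compute $M$ with the following property. For every tree $T$ of depth at most $d$ there is a tree $T'$ of depth at most $d$ with $f(T')\ge f(T)-\epsilon$, in which the child subtrees of each node fall into at most $M$ isomorphism types.*

The construction is importance sampling, with probabilities chosen as in sensitivity sampling (Langberg & Schulman, 2010). The difficulty is that the probability of a run has the numbers of options in its denominator, and these depend on earlier choices. Convexity lets us handle this with first moments alone.

*Proof:* We treat the depths $\ell=d-1,\dots,0$ in turn. The step for $\ell$ only deletes and copies subtrees rooted at depth $\ell+1$, so it preserves what earlier steps achieved. It suffices to perform one step while losing at most $\epsilon/d$.

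*Construction.* A *pattern* is a colored rooted tree with at most $qd$ nodes. Let $r$ be the number of patterns up to isomorphism. Let $w_P(c)$ count the injective maps of pattern $P$ into the subtree at $c$ that preserve the root, the parent relation and colors. Fix a rational $0<\eta<1/q$.

Consider a node $v$ at depth $\ell$. For each $P$ select $q$ children of $v$ with largest $w_P$, or all children if there are fewer. Let $K_v$ be the union of these selections. Let $W_P$ be the sum of $w_P$ over the children outside $K_v$. Then

$$\sum_{c\notin X}w_P(c)\ge W_P\quad\text{for every set } X \text{ of at most } q \text{ children of } v.\tag{1}$$

Put $L_c=1$ for $c\in K_v$. For the other children put

$$a_c=\max_{P:\,W_P>0}\frac{w_P(c)}{W_P},\qquad L_c=\max(1,\lfloor\eta/a_c\rfloor).$$

The one-node pattern with the color of $c$ shows that $a_c>0$. Since $\sum_c a_c\le r$ and $L_c\ge\eta/(2a_c)$,

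$$\sum_{c\notin K_v}\frac1{L_c}\le\frac{2r}{\eta}.\tag{2}$$

By the definition of $L_c$,

$$L_c>1\ \text{ implies }\ L_c\,w_P(c)\le\eta W_P\ \text{ for all } P.\tag{3}$$

Independently for all nodes $c$ at depth $\ell+1$, let $m_c=L_c$ with probability $1/L_c$, and $m_c=0$ otherwise. Form $T''$ by replacing the subtree at $c$ with $m_c$ copies. Call $v$ *crowded* if more than $q+2r/\eta^2$ of its children outside $K_v$ have $m_c>0$. Form $T'$ from $T''$ by keeping only $K_v$ below each crowded $v$. The required bound holds at depth $\ell$ with $M=\lceil qr+q+2r/\eta^2\rceil$.

Because of the one-node patterns, $K_v$ contains either all children of a given color or at least $q$ of them. Hence every node of $T'$ and $T''$ has the color of its original.

*Counting options.* Fix a run $\omega$ in $T$. Let $B$ be the set of nodes at depth $\ell+1$ in the span of its final tuple, so that $|B|\le q$. Let $E_1$ be the event that $m_c>0$ for all $c\in B$. On $E_1$, choosing one copy of each $c\in B$ gives a *lift* of $\omega$. By Lemma 3, each lift is a run in $T''$ that reaches the same leaf. There are $\prod_{c\in B}L_c=1/\Pr(E_1)$ lifts, and they are images of one another under automorphisms.

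Consider a draw of $\omega$ with $Z\ge1$ options, and let $Z''$ be the number of options at the same draw of a lift. We claim that

$$\mathbb E[Z''\mid E_1]\le(1+2q\eta)^qZ.\tag{4}$$

Count the options separately for each formula and each shape of the extended tuple. First place the new span nodes of depth at most $\ell$, and those lying below nodes of depth $\ell+1$ that are already in use. These choices are the same in $T$ and $T''$.

The number of remaining choices is a product over the span nodes $v$ at depth $\ell$. At $v$, some patterns $P_1,\dots,P_j$ must be embedded at distinct children outside the set $U\subseteq B$ of children already in use, where $|U|+j\le q$. The factor in $T$ is

$$Y=\sum_{\substack{c_1,\dots,c_j\notin U\\ \text{distinct}}}\ \prod_{i=1}^j w_{P_i}(c_i).$$

The factor $Y''$ in $T''$ is a sum of the same products over all sequences of original children. Each product is multiplied by the number $\nu(c_1,\dots,c_j)\le\prod_i m_{c_i}$ of ways to choose distinct unused copies.

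Call position $i$ *special* if $L_{c_i}>1$ and $c_i\in B\cup\{c_1,\dots,c_{i-1}\}$. Given $E_1$, the $e$-th moment of $m_c$, for $e\ge1$, is $L_c^e$ if $c\in B$ and $L_c^{e-1}$ otherwise. Therefore

$$\mathbb E[\nu\mid E_1]\le\prod_{i\text{ special}}L_{c_i}.$$

A child with $L_c=1$ has exactly one copy. So if $\nu$ can be positive, the entries at nonspecial positions are distinct and lie outside $U$. A special entry lies in $B$ or equals a nonspecial entry, which leaves at most $2q$ possibilities for it.

Let $Y_{-I}$ be the sum defining $Y$ with the positions in $I$ omitted. By (3), the sequences whose set of special positions is $I$ contribute at most

$$Y_{-I}\prod_{i\in I}2q\eta\,W_{P_i}$$

to $\mathbb E[Y''\mid E_1]$. Filling the omitted positions one at a time and applying (1) gives $Y\ge Y_{-I}\prod_{i\in I}W_{P_i}$. Summing over $I$, we get $\mathbb E[Y''\mid E_1]\le(1+2q\eta)^jY$. The factors for different $v$ are independent given $E_1$, and their numbers $j$ add up to at most $q$. This proves (4).

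*Comparing runs.* Let $E_2$ be the event that no parent of a member of $B$ is crowded, and let $\rho=\Pr(E_2\mid E_1)$. By (2) and Markov's inequality, $\rho\ge1-q\eta$. On $E_1\cap E_2$, all lifts are runs of $T'$ with equal probabilities. Their numbers of options satisfy $1\le Z'\le Z''$, so

$$\mathbb E[Z'\mid E_1\cap E_2]\le(1+2q\eta)^qZ/\rho.$$

Write the probability of $\omega$ as $p(\omega)=\kappa\prod_t1/Z_t$. Here $\kappa$ comes from the coins, and $t$ ranges over the draws that have options. The function $1/\prod_t z_t$ is convex for positive arguments. By Jensen's inequality, the expected total probability of the lifts of $\omega$ in $T'$ is at least

$$\rho\,\kappa\;\mathbb E\Big[\prod_t\frac1{Z'_t}\,\Big|\,E_1\cap E_2\Big]\ \ge\ \beta\,p(\omega),\qquad \beta=\frac{(1-q\eta)^{g+1}}{(1+2q\eta)^{qg}}.$$

Different runs have different lifts, and payoffs are nonnegative. Hence $\mathbb E f(T')\ge\beta f(T)$. Choose $\eta$ so that $\beta\ge1-\epsilon/d$, and take an outcome $T'$ that attains at least the expectation. ∎

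### 4.4 Optimizing the Multiplicities

**Lemma 5** *Given a sampling program $f$ and $d\ge1$, the supremum of $f$ over states of treedepth at most $d$ can be computed to any accuracy.*

*Proof:* Pass to trees and apply Lemma 4. Each resulting tree is described by a *skeleton*, which is a labeled tree of depth at most $d$ with at most $M$ children per node, together with an integer $m_c\ge1$ at each non-root node. Every copy of the parent of $c$ receives $m_c$ copies of $c$. There are finitely many skeletons.

Choose an integer $Q>q$. Split into finitely many cases by either fixing each $m_c$ to a value below $Q$ or leaving it free subject to $m_c\ge Q$. Within a case the colors are constant.

Classify tuples by their marked spans, recording for each span node its skeleton node. This classification determines the shape. The number of ways to extend a tuple to one of a given class is a product of at most $qd$ factors $m_c-i$, where $i<q$ counts the sibling copies already used. Discard the products that vanish, which depends only on the fixed multiplicities.

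Group the runs by their path in the program and the class of their final tuple. This expresses $f$ as an explicit finite sum. Each term is a nonnegative rational times at most $g$ fractions, whose numerators are products of the above form and whose denominators are sums of such products.

The expression is defined for all real free multiplicities $m_c\ge Q$. Its supremum over these reals can be computed to any accuracy using the decision procedure for real closed fields (Tarski, 1951). Rounding the multiplicities up multiplies each factor by a number in $[1,1+1/(Q-q)]$. So it multiplies each term by at least $(1+1/(Q-q))^{-qdg}$. The supremum over integers is at most 1, so a sufficiently large, computable $Q$ makes the real and integer suprema as close as required. ∎

### 4.5 Small Substates

The trees built above need not be substates of the original state. To obtain substates we use a saturation loop in the style of Valk and Jantzen (1985). Let $n_c$ be the number of constants.

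**Procedure 1** *Size-bound*
Input: $f$, $d$, $\epsilon$

1. For each multiple $\theta$ of $\epsilon$ in $[0,1]$, set $\mathcal X_\theta=\emptyset$ and repeat:

   (a) Let $f'$ be the program that pays 0 if the state has a substate isomorphic to a member of $\mathcal X_\theta$, and otherwise runs $f$.

   (b) By Lemma 5, compute $u$ with $|u-\sup f'|<\epsilon$, the supremum being over states of treedepth at most $d$.

   (c) If $u\le\theta+\epsilon$, go to the next $\theta$.

   (d) Enumerate states of treedepth at most $d$ until one has $f'(s)>\theta$, and add it to $\mathcal X_\theta$.

2. Return the maximum $N$ of $n_c+1$ and the sizes of all states added.

**Lemma 6** *Procedure 1 terminates. Every state $s$ of treedepth at most $d$ has a substate $s'$ with at most $N$ objects and $f(s')\ge f(s)-3\epsilon$.*

*Proof:* Step (d) is reached only when $\sup f'>\theta$, so it succeeds. The state it finds has $f'(s)>0$, and thus contains no earlier member of $\mathcal X_\theta$.

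Trees of bounded depth over finitely many labels are well-quasi-ordered by embeddings that preserve the root, parents and labels. This follows from the lemma of Higman (1952) by induction on depth; see also Ding (1992). An embedding between encodings is an embedding between states. Hence only finitely many states are added.

On exit, $\sup f'<\theta+2\epsilon$. So every $s$ with $f(s)\ge\theta+2\epsilon$ contains a member of $\mathcal X_\theta$, on which $f$ exceeds $\theta$. If $f(s)\ge2\epsilon$, use the largest such $\theta$. Otherwise any substate with at most $n_c+1$ objects will do. ∎

**Theorem 1** *Let $\mathcal C$ be an effectively fragile class, for example the graphs excluding a fixed minor. Given a domain, policies $\pi_1,\dots,\pi_n$ and a rational $\epsilon>0$, one can compute $N$ with the following property. Every state $s$ with graph in $\mathcal C$ has a substate $s'$ with at most $N$ objects such that*

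$$|V^*(s')-V^*(s)|\le\epsilon\qquad\text{and}\qquad|V^{\pi_i}_{\rm rand}(s')-V^{\pi_i}_{\rm rand}(s)|\le\epsilon\quad\text{for all } i.$$

*Proof:* First consider one existential program $f$ with payoffs in $[0,1]$, and let $\delta>0$. Take $k$ and $\mu$ from Lemma 2. Fragility with parameter $\delta/k$ gives a computable $d$ and a set $D$ with $\mu(D)\le\delta$ whose deletion leaves treedepth at most $d$. Put back the constants and, if necessary, one more object. The result is a substate of treedepth at most $d+n_c+1$ on which $f$ is at least $f(s)-\delta$. Lemma 6 then gives a substate of computably bounded size on which $f$ is at least $f(s)-4\delta$. By rescaling, this one-sided approximation is available for arbitrary payoffs and any accuracy.

Choose $h$ so that truncation errors are at most $\epsilon/4$. Let $\vec f(s)$ be the vector of the $n+1$ truncated values. Choose a finite rational grid that comes within Euclidean distance $\epsilon/8$ of every such vector. For each grid point $\vec z$, Lemma 1 gives an existential program for $-\|\vec f-\vec z\|^2$. Apply the first paragraph to it with accuracy $3\epsilon^2/64$, and let $N$ be the largest size bound obtained.

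Given $s$, choose $\vec z$ within $\epsilon/8$ of $\vec f(s)$. The corresponding substate satisfies $\|\vec f(s')-\vec z\|\le\epsilon/4$. Each truncated value therefore changes by at most $3\epsilon/8$, and each untruncated value by less than $\epsilon$. ∎

### 4.6 A Stopping Test

**Corollary 1** *Let $\mathcal S$ be a decidable set of states, closed under isomorphism and substates, whose graphs lie in an effectively fragile class. With random ties:*

*(a) The loss is computable on $\mathcal S$. For nonempty $\mathcal S$, so is $\sup_{s\in\mathcal S}[V^{\pi'}_{\rm rand}(s)-V^{\pi}_{\rm rand}(s)]$ for any two policies.*

*(b) There is a terminating test that accepts every policy with loss at most $\epsilon$ and rejects every policy with loss above $2\epsilon$.*

*(c) One can compute a policy with loss at most $2\epsilon$ that is no longer than any policy with loss at most $\epsilon$.*

*Proof:* For (a), maximize over the states of $\mathcal S$ with at most $N$ objects. By Theorem 1 the error is at most twice the accuracy used there. For (b), estimate the loss within $\epsilon/2$ and accept if the estimate is at most $3\epsilon/2$. For (c), apply the test to all policies in order of length. Some policy is accepted, since the greedy FODD policies of value iteration have loss tending to zero however their ties are broken (Puterman, 1994; Wang et al., 2008). ∎

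The test in (b) can be attached to any procedure that proposes policies, including approximate policy iteration. It accepts as soon as the policy is good enough, regardless of the current value estimate.

## 5 Lower Bounds and the Classification

### 5.1 Random Ties

We use the following form of the undecidability of subgroup tests. It follows from Theorems 7.3 and 7.4 of Bowen et al. (2024a), the second of which is proved in Bowen et al. (2024b), by requiring a point to pass all challenges of positive probability.

**Fact 2** *From a Turing machine $\mathcal M$ one can compute $n$, a finite set $\Omega$ of words in $n$ generators and their inverses, a family $\mathcal A$ of subsets of $\Omega$, and a rational $\lambda\in(0,1)$ with the following property. Given permutations $\sigma_1,\dots,\sigma_n$ of a finite nonempty set, call a point good if the set of words in $\Omega$ that fix it belongs to $\mathcal A$. If $\mathcal M$ halts, the fraction of good points can be arbitrarily close to 1. Otherwise it is always at most $1-\lambda$.*

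**Theorem 2** *Fix $\gamma$ and let $\Lambda=\gamma/(1-\gamma)$. From $\mathcal M$ and a rational $\delta\in(0,1/2)$, one can compute a deterministic domain with predicates of arity at most two, and a policy $\pi$, such that:*

*(a) If $\mathcal M$ does not halt, then $V^*(s)-V^\pi_{\rm rand}(s)\le\delta\Lambda$ in every state.*

*(b) If $\mathcal M$ halts, then some state with a subcubic graph has $V^*(s)=\Lambda$ and $V^\pi_{\rm rand}(s)\le\delta\Lambda$.*

*Proof:* Let $k=\lceil1/\delta\rceil$ and choose $t\ge1$ with $k(1-\lambda)^t\le\delta$. The predicates are nullary $Done$ and $Won$, unary $Point$, and binary $S_1,\dots,S_{2n},E_1,\dots,E_n$. The schemas are $Win$ and $Fail_1,\dots,Fail_k$, each with $t$ parameters.

Every action makes $Done$ true. In addition, $Win$ makes $Won$ true if $Done$ was false. Nothing else changes, and the reward is 1 when $Won$ holds. If $Done$ or $Won$ holds initially, every policy is optimal. Otherwise $V^*=\Lambda$, and a policy loses $\Lambda$ times the probability that its first action is a $Fail$ action.

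Call a state *tidy* if every binary predicate is a partial injection. Not being tidy is an existential condition. In a tidy state, define a partial injection $\hat\sigma_i$ on the points as follows. Follow $S_1,\dots,S_{2i-1}$ and $E_i$ forward, then follow $S_{2i},\dots,S_1$ backward, and require the result to be a point.

Let $\alpha(x)$ say that $x$ is a point, that all words of $\Omega$ in the $\hat\sigma_i$ are defined at $x$, and that the set of words returning to $x$ lies in $\mathcal A$. Quantifying over the objects on these walks makes $\alpha$ existential. The policy has three tiers:

1. If the state is not tidy, propose all $Win$ actions.
2. Propose $Win(\vec y)$ if all entries of $\vec y$ are points, and each $Fail_i(\vec y)$ if all entries satisfy $\alpha$.
3. Propose all $Win$ actions.

A $Fail$ action is possible only in a tidy state that has points. If a fraction $p$ of the points satisfy $\alpha$, the probability of choosing one is $kp^t/(1+kp^t)$.

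Suppose that $\mathcal M$ does not halt. Extend each $\hat\sigma_i$ to a permutation of the points. Every point satisfying $\alpha$ is then good, so $p\le1-\lambda$. This proves (a).

Suppose that $\mathcal M$ halts, and take permutations as in Fact 2. For each element $x$ create objects $x_0,\dots,x_{2n}$, with the facts $Point(x_0)$, $S_j(x_{j-1},x_j)$ and $E_i(x_{2i-1},\sigma_i(x)_{2i})$, and no others. This state is tidy and subcubic, and $\hat\sigma_i=\sigma_i$. As $p$ approaches 1, the probability of a $Fail$ action approaches $k/(k+1)>1-\delta$. This proves (b). ∎

In particular, on unrestricted instances there is no computable size up to which it suffices to test a policy.

Approximation in Corollary 1 is also necessary, even when the graph has no edges. Use only unary and nullary predicates, and allow several $Win$ schemas. The numbers of proposed $Fail$ and $Win$ actions can then be any two polynomials with natural coefficients in the sizes of the unary predicates. The loss is at most $\Lambda/2$ exactly when the first polynomial never exceeds the second. This is undecidable by Hilbert's tenth problem, as in Ioannidis and Ramakrishnan (1995).

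### 5.2 Pessimistic Ties

**Lemma 7** *$\mathrm{Loss}_{\rm pess}$ is computable on every decidable set of states closed under isomorphism and substates.*

*Proof:* Fix $h$ and a state $s$. Take a deterministic way of breaking ties that attains $V^\pi_{{\rm pess},h}(s)$, and unfold it over all action alternatives for $h$ steps. Keep the constants, the arguments of all chosen actions, witnesses that these actions are proposed, and witnesses for $V^*_h(s)$. Add one object if necessary. This gives a substate $s'$ whose size is bounded computably in terms of the domain, $\pi$ and $h$, with $V^*_h(s')=V^*_h(s)$.

The dynamics are quantifier-free, so the chosen actions have the same probabilities and effects on the retained objects. They are still proposed, earlier tiers still propose nothing, and rewards do not increase. Hence $V^\pi_{{\rm pess},h}(s')\le V^\pi_{{\rm pess},h}(s)$. The truncated loss is therefore attained on states of bounded size, and we can take $h$ as large as required. ∎

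### 5.3 Optimistic Ties

**Lemma 8** *$\mathrm{Loss}_{\rm opt}$ is computable on the states whose graphs lie in a fixed class that has bounded treewidth and is definable in monadic second order logic.*

*Proof:* By induction on $h$, the function $V^\pi_{{\rm opt},h}$ takes values in a computable finite set, and its level sets are effectively first order definable. Indeed, regression through an alternative is a substitution, and the maximum over $\pi(s)$ is expressed by quantifying over action arguments. The same then holds for $V^*_h-V^\pi_{{\rm opt},h}$. Finite satisfiability of monadic second order sentences is decidable on structures of bounded treewidth (Courcelle, 1990; Seese, 1991). So we can find the largest value attained in the class. ∎

**Lemma 9** *$\mathrm{Loss}_{\rm opt}$ is not computable on any set of states that includes all those with planar subcubic graphs.*

*Proof:* From a machine $\mathcal M$ we first build a sentence $\varphi=\forall\vec x\,\exists\vec z\,\xi$, with $\xi$ quantifier-free. It has a finite planar subcubic model if $\mathcal M$ halts, and no finite model otherwise. This is the construction of Trakhtenbrot (1950), laid out on a wall.

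Assume that $\mathcal M$ starts at the end of a blank one-way tape, never moves off that end, and visits every square if it does not halt. Some objects are *cells*. A cell $y$ is a right neighbor of a cell $x$ if $\exists z\,(Link(x,z)\wedge East(z,y))$. Upper neighbors are defined likewise using $North$. Cells may be marked $Left$, $Right$, $Bottom$ or $Top$. The sentence says the following.

* Each cell has one tape symbol, possibly including a head state. It has at most one right neighbor and at most one upper neighbor.
* Cells not marked $Right$ have right neighbors, and cells not marked $Top$ have upper neighbors. The two neighbor maps commute wherever both compositions are defined.
* Vertical neighbors agree on $Left$ and $Right$. Horizontal neighbors agree on $Bottom$ and $Top$.
* Some cell marked $Left$ and $Bottom$ holds the initial head. Right neighbors of $Bottom$ cells are blank, and symbols evolve upward according to $\mathcal M$.
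* Cells marked $Right$ are blank and are not right neighbors of the head. A head in a $Top$ cell is in a halting state.

Each condition has prefix $\forall^*\exists^*$, and so does their conjunction. A halting computation gives a rectangular model. Its graph is a grid with each vertex split in two along a $Link$ edge, which is planar and subcubic.

Conversely, in any model the corner cell generates a possibly infinite rectangle that carries the computation of $\mathcal M$. If $\mathcal M$ does not halt, this rectangle has no top row, and hence no right boundary. Its columns are pairwise different, because the head first visits them at different times. Each column is determined by its bottom cell, so the model is infinite.

Now add a clock with values $0,1,2$, encoded by nullary predicates, which every action advances until it reaches 2. Add a nullary predicate $Pay$, with reward 1, and unary predicates $Mark_i$. The action $Earn$ sets $Pay$ to true if the clock is below 2, and to false otherwise. The action $Note(\vec x)$ sets $Pay$ to false and makes $Mark_i$ true of $x_i$ alone.

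The policy proposes all $Note$ actions at clock 0. It does the same at clock 1 if $\exists\vec x\,\vec z\,(\bigwedge_iMark_i(x_i)\wedge\xi)$ holds. In every other case it proposes $Earn$.

Always choosing $Earn$ is optimal. The policy loses nothing at clock 2 and at most $\gamma$ at clock 1. At clock 0 it loses $\gamma$, and optimistic tie-breaking loses a further $\gamma^2$ exactly when $\varphi$ holds. The worst-case loss is thus $\gamma+\gamma^2$ if $\mathcal M$ halts, and $\gamma$ otherwise. ∎

### 5.4 The Classification

**Theorem 3** *Fix a finite set $\mathcal F$ of graphs. Let $\mathcal S_{\mathcal F}$ consist of the states whose graphs contain no subdivision of a member of $\mathcal F$. For the domains and policies of Section 2:*

*(a) $\mathrm{Loss}_{\rm pess}$ is computable on $\mathcal S_{\mathcal F}$.*

*(b) $\mathrm{Loss}_{\rm rand}$ is computable on $\mathcal S_{\mathcal F}$ if and only if $\mathcal F$ contains a subcubic graph.*

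*(c) $\mathrm{Loss}_{\rm opt}$ is computable on $\mathcal S_{\mathcal F}$ if and only if $\mathcal F$ contains a planar subcubic graph.*

*The negative statements hold for each fixed discount factor and for deterministic domains with predicates of arity at most two.*

*Proof:* The set $\mathcal S_{\mathcal F}$ is decidable, closed under substates, and definable in monadic second order logic. Part (a) follows from Lemma 7.

A graph that has a subcubic graph $H$ as a minor contains a subdivision of $H$ (Diestel, 2017, Section 1.7). So if $H\in\mathcal F$ is subcubic, the class excludes $H$ as a minor, and Fact 1 and Corollary 1 apply. If $H$ is also planar, the class has bounded treewidth (Robertson & Seymour, 1986), and Lemma 8 applies.

If $\mathcal F$ has no subcubic member, the class contains all subcubic graphs, and Theorem 2 applies. If it has no planar subcubic member, the class contains all planar subcubic graphs, and Lemma 9 applies. ∎

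## 6 Discussion and Future Work

The rule for breaking ties determines whether a relational policy can be evaluated over all instance sizes. For classes given by finitely many excluded topological minors, we have located the boundary for each of three natural rules, and the three boundaries differ. On planar instances random ties can be handled and optimistic ties cannot. On subcubic instances only pessimistic ties can be handled. Since $V^\pi_{\rm pess}\le V^\pi_{\rm rand}$, Lemma 7 still gives a sound upper bound on the loss under random ties there, but Theorem 2 rules out any algorithm whose bound is always close to the truth.

Three questions remain. First, our results concern computability. The size bound in Theorem 1 comes from a well-quasi-ordering argument and is not practical, so explicit bounds for simple classes would be valuable. Second, Corollary 1 requires closure under substates. A constraint such as "every block rests on something" violates this, and for such a family we obtain only an upper bound, by passing to a larger family that is closed. It is open whether arbitrary first order constraints can be handled with random ties at bounded treewidth. Finally, Theorem 1 applies to every effectively fragile class, and it would be interesting to know exactly which classes have its small-substate property.
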